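# Copulas and a Quadratic Lower Bound for Markov Chain Monte Carlo Based on Coordinatewise Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article we study how far the choice of transformations can speed up the Transformation-based Markov chain Monte Carlo (TMCMC) of Dutta and Bhattacharya (2014), in which each coordinate is moved by its own bijection and the joint move is accepted or rejected. For every target density and every such sampler, we prove that the relaxation time is at least one ninth of the variance of the conditional pointwise mutual information between any two blocks of coordinates. This variance can be quadratic in the dimension.

We then optimize over all continuous transformations for hierarchical targets with $N$ conditionally i.i.d. groups, assuming a fixed marginal law for the hyperparameter on a cube and regularity conditions on a single group. If the copula of a group varies with the hyperparameter, the optimal relaxation time is of order $N^2$, and no transformation beats the additive one by more than a constant factor. If the copula is constant, the optimum is of order $N$ for one or two hyperparameters. For any number of hyperparameters it is $N^{1+o(1)}$, provided the group density is smooth and positive on a cube.

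Explicit quadratic bounds follow for a variance components model with an unidentified ratio, and for joint estimation and prediction along a transect in a geostatistical model.

## 1 Introduction

Dutta and Bhattacharya (2014), henceforth DB, update a high-dimensional vector by drawing a random variable $\epsilon$ and applying a forward or backward transformation, indexed by $\epsilon$, to each coordinate. They suggest that transformations suited to the target can overcome strong dependence. The subsequent theory concerns particular transformations. Dey and Bhattacharya (2016) study geometric ergodicity of the additive and multiplicative versions. Dey and Bhattacharya (2017) derive diffusion limits for the additive version, on a time scale linear in the dimension for i.i.d. targets. It is natural to ask what the best transformations achieve when they are chosen with full knowledge of the target.

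Existing lower bounds do not answer this question. The dimension-dependent bounds of Lee et al. (2021), Andrieu et al. (2024) and Pozza and Zanella (2024) treat specified families of proposals. Those of Brown and Jones (2022) require an estimate of the acceptance probability. The closest result is due to Caracciolo et al. (1994): if the proposal is reversible for a reference measure, the relaxation time is at least a constant times the variance of the log density relative to that measure. Related reasoning is used to explain the difficulty of hierarchical models (Betancourt and Girolami, 2015). However, the reference measure changes with the transformations and need not exist. Indeed, scale moves (Liu and Sabatti, 2000) and non-centring (Papaspiliopoulos et al., 2007) can succeed because their Jacobians absorb large changes in the log density. We know of no published superlinear lower bound that is uniform over the transformations.

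### 1.1 Overview of the results of this paper

We construct functions of the state whose increments no coordinatewise Jacobian can absorb. The first is the pointwise mutual information, which gives a lower bound on arbitrary product spaces and for arbitrary bijections. The second is built from ranks and detects every continuous variation of the copula. Together with matching algorithms, it shows that the best TMCMC for a regular hierarchical model has quadratic relaxation time when the copula varies. When only the marginals vary, the optimum is linear or nearly so, under the conditions of Theorem 3.2.

Section 2 contains the general bound and Section 3 the classification. Sections 4 and 5 give applications, and Section 6 concludes. The proofs are in the supplement, whose sections carry the prefix "S-".

## 2 A lower bound for arbitrary transformations on the state-space

### 2.1 Informal discussion

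Consider two blocks of coordinates, moved by $x_A\mapsto x_A'$ and $x_B\mapsto x_B'$ with Jacobians $J_A$ and $J_B$. At stationarity, an accepted move typically has $\pi(x')J_AJ_B/\pi(x)$ of order one. Since the blocks are transformed separately, the same is true of the marginal ratios $\pi_A(x_A')J_A/\pi_A(x_A)$ and $\pi_B(x_B')J_B/\pi_B(x_B)$, although the algorithm never computes them.

Dividing the first ratio by the other two removes the Jacobians. Hence $\log\{\pi/(\pi_A\pi_B)\}$ changes by order one per step. If its spread under $\pi$ is of order $N$, a reversible chain needs order $N^2$ steps to explore it.

### 2.2 Formal set-up

Let $\mathcal X=\prod_{i=1}^k\mathcal X_i$, where each factor is a standard Borel space with a $\sigma$-finite measure. Let $\pi$ be a probability density for the product measure $dx$. For each $\epsilon$, let $T_i(\cdot,\epsilon)$ be a bijection of $\mathcal X_i$. We assume that these maps and their inverses are jointly measurable and preserve null sets, so that they have positive Jacobians in the Radon–Nikodym sense.

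A *move* is a pair $\omega=(\epsilon,z)$ with $z\in\{-1,0,1\}^k$, and its conjugate is $\omega^c=(\epsilon,-z)$. The map $T_\omega$ applies $T_i(\cdot,\epsilon)$, the identity or the inverse to $x_i$, according as $z_i=1,0$ or $-1$. Its Jacobian is $J_\omega(x)=\prod_iJ_{\omega,i}(x_i)$, and
$$\pi^\omega(x)=\pi(T_\omega x)J_\omega(x)$$
is a probability density.

A *TMCMC chain* draws $\epsilon$ from a law $g$ and then $z$ with probability $P(\omega)=P(z\mid\epsilon)$. It accepts $T_\omega x$ with probability
$$\min\left\{1,\frac{P(\omega^c)\pi^\omega(x)}{P(\omega)\pi(x)}\right\}.$$
There is no restriction on the dimension of $\epsilon$ or on the dependence within $z$. The class is closed under mixtures and contains Algorithms 2.2, 3.1, S-2.1 and S-4.1 of DB. We omit their conditions of injectivity in $\epsilon$ and disjoint ranges, which detailed balance does not need. Hybrid Monte Carlo is outside the class, since its map couples the coordinates and alters the auxiliary variable.

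Let $\nu$ be the product of $g$ and counting measure on $z$. The chain is reversible, with Dirichlet form
$$\mathcal E(f)=\frac12\int\{f(T_\omega x)-f(x)\}^2\,d\Phi,\qquad d\Phi=\min\{P(\omega)\pi(x),P(\omega^c)\pi^\omega(x)\}\,dx\,\nu(d\omega).\tag{2.1}$$
Its relaxation time, the reciprocal of the spectral gap, is $\tau=\sup_f\operatorname{Var}_\pi(f)/\mathcal E(f)$, over nonconstant $f\in L^2(\pi)$.

Write $\pi_U$ for the marginal density of the coordinates in $U$, with $\pi_\emptyset=1$. For disjoint sets $A,B,C$ of coordinates, define
$$\imath(x)=\log\frac{\pi_{A\cup B\cup C}(x)\,\pi_C(x)}{\pi_{A\cup C}(x)\,\pi_{B\cup C}(x)}.$$
Then $I(x_C)=E(\imath\mid x_C)$ is the mutual information of $x_A$ and $x_B$ under their conditional law given $x_C$.

**Theorem 2.1.** *For every target density, every TMCMC chain and all disjoint $A,B,C$, we have $\mathcal E(\imath)\le64/e^2<9$. Consequently, with infinite values allowed,*
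$$\tau\ \ge\ \tfrac19\operatorname{Var}_\pi(\imath)\ \ge\ \tfrac19\operatorname{Var}_\pi\{I(x_C)\}.\tag{2.2}$$
*If $\imath\in L^2(\pi)$, the stationary ergodic average of any square-integrable $f(x_C)$ has asymptotic variance at least $\frac29\operatorname{Cov}_\pi(f,I)^2-\operatorname{Var}_\pi(f)$.*

We shall take $C$ to contain the hyperparameters. The last assertion then shows that their estimation is itself slow.

**Remark 2.1.** The proof also allows the transformations of the coordinates outside $C$ to depend on $x_C$, provided $T_{\omega^c}=T_\omega^{-1}$. It therefore covers random walk updates in any coordinatewise non-centred or partially non-centred parametrization, and random mixtures of such updates.

## 3 Optimal TMCMC for hierarchical targets

### 3.1 A lower bound based on ranks

Dependence can vary while mutual information stays constant, so a classification needs further invariants. Consider a target
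$$\pi(\theta,x)=\mu(\theta)\prod_{j=1}^Np_{j,\theta}(x_j),\qquad x_j\in\mathbb R^m,\tag{3.1}$$
where $\mu$ is the marginal density of $\theta$ and the $p_{j,\theta}$ are Lebesgue densities. We call a TMCMC chain *continuous* if each latent coordinate is moved by continuous bijections of $\mathbb R$. Such bijections are monotone.

A *rank kernel of order $s$* is a symmetric measurable function $H:(\mathbb R^m)^s\to[-1,1]$ that is unchanged when one coordinatewise monotone bijection is applied to all its arguments. Each coordinate map may be increasing or decreasing. Put $R(p)=\int H\,dp^{\otimes s}$. For $m=2$, the square of Kendall's tau is an example of such a functional.

**Theorem 3.1.** *For every target (3.1), every continuous TMCMC chain and every rank kernel of order $s$,*
$$\tau\ \ge\ \max\left\{\frac1{112s^4}\operatorname{Var}_\mu\Big(\sum_{j=1}^NR(p_{j,\theta})\Big),\ \frac N{36}\right\}.$$

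Remark 2.1 applies here too, with $x_C=\theta$.

### 3.2 The role of the copula

Now let $p_{j,\theta}=p_\theta$, where $\mu$ and $(p_\theta)$ do not depend on $N$. The dimension is $k=r+mN$, with $\theta\in\mathbb R^r$. We assume the following.

- **(A1)** The density $\mu$ vanishes outside $\Theta=[0,1]^r$ and lies between two positive constants on $\Theta$.
- **(A2)** For some $L\ge1$, $\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2\le L|\theta-\theta'|_\infty$ on $\Theta$.
- **(A3)** There are a density $g_0$ on $(0,\infty)$ and $\tau_0<\infty$ with the following property. For each $\theta\in\Theta$, the Metropolis chain for $p_\theta$ that adds $\pm\epsilon$, with a fair sign and $\epsilon\sim g_0$, to a uniformly chosen coordinate has relaxation time at most $\tau_0$.
- **(A4)** The $i$th marginal of $p_\theta$ is positive almost everywhere on an open interval not depending on $\theta$, and vanishes outside it.

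For one assertion we use a stronger condition.

- **(A5)** The function $p_\theta(x)$ is positive and $C^\infty$ on $\Theta\times[0,1]^m$, and vanishes for $x\notin[0,1]^m$.

Let $F_{\theta,i}$ be the marginal distribution functions. The copula of $p_\theta$ is the law of $(F_{\theta,i}(X_i))_{i\le m}$ for $X\sim p_\theta$. Let $\tau_N^*$ be the infimum of $\tau$ over all continuous TMCMC chains.

**Theorem 3.2.** *Assume (A1)–(A4). There are positive constants $c,C$, not depending on $N$, such that the following hold.*

*(a) If the copula of $p_\theta$ is not constant on $\Theta$, then*
$$cN^2\le\tau_N^*\le CN^2.$$
*Additive TMCMC with a single $\epsilon$ attains the upper bound.*

*(b) If the copula is constant and $r\le2$, then $N/36\le\tau_N^*\le CN$.*

*(c) If the copula is constant and (A5) holds, then $\tau_N^*=N^{1+o(1)}$ for every $r$.*

### 3.3 Algorithms attaining the bounds

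Put $n=\lceil8L\sqrt N\rceil$ and $h=1/n$. The first algorithm serves for part (a).

---
**Algorithm 3.1** Additive TMCMC with a single $\epsilon$ (one iteration)

1. Draw $\epsilon$ from the equal mixture of $g_0$ and $U(0,1)$, and draw a fair sign.
2. With probability $1/2$, propose adding $\pm\epsilon$ to a uniformly chosen latent coordinate. Otherwise propose adding $\pm h\epsilon$ to a uniformly chosen coordinate of $\theta$.
3. Accept or reject as in Section 2.2.

---

For part (b), let $S_a$, $a\in\Theta$, apply $F_{a,i}^{-1}\circ F_{0,i}$ to the $i$th coordinate of every group. Each coordinate map is extended by the identity outside the interval in (A4).

---
**Algorithm 3.2** TMCMC with quantile transformations (one iteration)

1. With probability $1/2$, propose adding $\pm\epsilon$, with a fair sign and $\epsilon\sim g_0$, to a uniformly chosen latent coordinate.
2. Otherwise draw $\epsilon$ uniformly from $[-1,1]^r$, and let $\epsilon^+$ be its componentwise positive part. Propose the map $(\theta,x)\mapsto(\theta+\epsilon,S_{\epsilon^+}x)$ or its inverse, with equal probabilities.
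3. Accept or reject as in Section 2.2.

---

The transformation of $x$ cannot use the current $\theta$. In effect, Algorithm 3.2 guesses $\theta$ to accuracy $N^{-1/2}$, which takes order $N^{r/2}$ attempts. For part (c) we use many short moves based on inaccurate guesses, whose errors cancel along suitable paths; see Section S-5.

**Examples: Gaussian groups**

Take $\theta$ uniform on $[0,1]$. In both examples, (A3) holds with half-normal $g_0$. Indeed, the Gaussian Gibbs sampler (Amit, 1996) and one-dimensional Gaussian random walk Metropolis (Andrieu et al., 2024) have gaps bounded away from zero over compact sets of nonsingular covariances.

1. (Unknown scale) Let $p_\theta=N(0,e^\theta)$, a truncated version of the funnel of Neal (2003). Then $\tau_N^*\asymp N$. Since $\operatorname{Var}_\pi(\log\pi)\ge N^2/48$, the argument of Caracciolo et al. (1994) gives a quadratic lower bound for every symmetric random walk proposal. Here transformations gain a factor of order $N$.
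2. (Unknown correlation) Let $p_\theta$ be standard bivariate normal with correlation $\theta/2$. Then $\tau_N^*\asymp N^2$. Theorem 2.1, with $I(\theta)=-\frac N2\log(1-\theta^2/4)$, shows that discontinuous bijections cannot improve this order either.

## 4 Application to a variance components model

The quadratic bound can hold with data on every group and no prior correlation. Let
$$y_j=x_{j1}+x_{j2}+\xi_j,\qquad j=1,\ldots,N,$$
where, given $(a,b)$, all terms are independent centred normal variables with respective variances $a$, $b$ and $1$.

Given $(a,b,y)$, the pairs are independent and Gaussian. Their precision matrix has diagonal $(1+1/a,\,1+1/b)$ and off-diagonal entry $1$, so their squared correlation is $\rho^2=ab/\{(1+a)(1+b)\}$. Each pair contributes $-\frac12\log(1-\rho^2)$ to the mutual information between $(x_{j1})_j$ and $(x_{j2})_j$. By (2.2), every TMCMC chain for the joint posterior satisfies
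$$\tau\ \ge\ \frac{N^2}{36}\operatorname{Var}\left\{\log\Big(1+\frac{ab}{1+a+b}\Big)\,\Big|\,y\right\}.$$

Suppose the total variance is known, say $a=\theta$ and $b=1-\theta$, with a prior density on $(0,1)$. The posterior of $\theta$ then equals its prior, and the bound is a positive multiple of $N^2$ for every data set.

Lack of identification matters here. When the posterior variance of the mutual information per group is of order $1/N$, the last bound in (2.2) is only linear. This is consistent with the dimension-free numbers of sweeps obtained by Ascolani et al. (2024) for regular hierarchical posteriors.

## 5 Application to the geostatistical problem

DB use the model of Diggle et al. (1998), in which Poisson counts have log intensity $\beta+S(\cdot)$ and the Gaussian field $S$ has covariance $\sigma^2e^{-\alpha\|\cdot\|}$. Suppose that the posterior is proper and that the field is also sampled jointly at $M$ prediction sites. Let $C$ consist of $(\beta,\sigma^2,\alpha)$ and the field at the observed sites. Split the prediction sites into $A$ and $B$.

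Given $x_C$, the remaining field is Gaussian, with precision matrix proportional to some $\Lambda=\Lambda(\alpha)$. Therefore
$$I(x_C)=\frac12\log\frac{\det\Lambda_{AA}\det\Lambda_{BB}}{\det\Lambda}.$$
This depends on the range parameter alone.

For an explicit case, place the sites on a line, with the last observation at $0$ and prediction sites $1,\ldots,M$. The innovations $S(i)-e^{-\alpha}S(i-1)$ are independent with equal variances. We may thus take $\Lambda$ tridiagonal, with determinant $1$ and diagonal $(1+e^{-2\alpha},\ldots,1+e^{-2\alpha},1)$. For the split into odd and even sites, $\Lambda_{AA}$ and $\Lambda_{BB}$ are diagonal. Hence every TMCMC chain has
$$\tau\ \ge\ \frac{(M-1)^2}{36}\operatorname{Var}\{\log(1+e^{-2\alpha})\mid y\}.$$
The variance is positive and does not depend on $M$. This conclusion concerns joint sampling as sites are added; it does not assess the particular 160-dimensional run reported by DB.

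## 6 Summary, conclusions and future work

Under the conditions of Theorem 3.2, coordinatewise transformations can follow changing marginal distributions in linear or nearly linear time. They cannot follow a changing copula in less than quadratic time, whatever the dimension of $\epsilon$ and the move-type probabilities. A faster sampler must leave the class, for example by integrating out latent variables or transforming dependent coordinates together.

We have not removed the factor $N^{o(1)}$ or assumption (A5) when $r\ge3$. Our lower bounds concern reversible chains, and their extension to deterministic sweeps and lifted versions of TMCMC is not addressed here.

---

# Supplement

## S-1 Proof of Theorem 2.1

For probability densities $p,q$ on any space, the inequality $t^2e^{-t}\le4/e^2$ for $t\ge0$ gives
$$\int\min(p,q)\log^2\frac qp\ \le\ \frac4{e^2}\int\max(p,q)\ \le\ \frac8{e^2}.\tag{S.1}$$
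This is the estimate underlying Caracciolo et al. (1994). We apply it to four marginals.

For a set $U$ of coordinates, integrating out the others gives
$$(\pi^\omega)_U(x)=\pi_U(T_\omega x)\prod_{i\in U}J_{\omega,i}(x_i).\tag{S.2}$$
We only use sets $U\supseteq C$, for which this formula also holds in the setting of Remark 2.1. Define
$$\ell_U(\omega,x)=\log\frac{P(\omega^c)(\pi^\omega)_U(x)}{P(\omega)\pi_U(x)}.$$
The numerator and denominator are probability densities in $(\omega,x_U)$. Both are finite and positive $\Phi$-almost everywhere, and both dominate the density of the $(\omega,x_U)$-marginal of $\Phi$. Thus (S.1) yields $\int\ell_U^2\,d\Phi\le8/e^2$.

By (S.2), $\Phi$-almost everywhere,
$$\imath(T_\omega x)-\imath(x)=\ell_{A\cup B\cup C}+\ell_C-\ell_{A\cup C}-\ell_{B\cup C},$$
because the Jacobians and move-type probabilities cancel. Minkowski's inequality gives
$$\mathcal E(\imath)\le\tfrac12\cdot16\cdot8/e^2=64/e^2.$$

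Truncating $\imath$ to $[-t,t]$ does not increase its Dirichlet form, and the variance of the truncation tends to $\operatorname{Var}_\pi(\imath)$ as $t\to\infty$. This proves the first inequality in (2.2). The second follows by conditioning.

Finally, let $\varrho_f$ be the spectral measure of $f-Ef$ for the transition operator, and put $W=\int(1-\lambda)^{-1}\varrho_f(d\lambda)$. The asymptotic variance equals $2W-\operatorname{Var}_\pi(f)$. If $W<\infty$, the Cauchy–Schwarz inequality gives $\operatorname{Cov}(f,\imath)^2\le W\mathcal E(\imath)$. Since $\operatorname{Cov}(f,\imath)=\operatorname{Cov}(f,I)$, the last assertion follows. If $W=\infty$ it is trivial. $\square$

## S-2 Proof of Theorem 3.1

We use the first-order projection of Hoeffding (1948), recentred to have mean $R(p)$ under $p$:
$$\psi_p(x)=s\int H(x,\cdot)\,dp^{\otimes(s-1)}-(s-1)R(p).$$
If $\delta=\|p-q\|_1$, then
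$$\|\psi_q-\psi_p\|_\infty\le2s^2\delta,\qquad\Big|\int(\psi_q-\psi_p)\,dp\Big|\le\tfrac12s^2\delta^2.\tag{S.3}$$
The first bound follows from $\|p^{\otimes l}-q^{\otimes l}\|_1\le l\delta$. For the second, put $\phi(t)=R(q+t(p-q))$. The integral equals $\phi(0)+\phi'(0)-\phi(1)$, and $|\phi''|\le s(s-1)\delta^2$ on $[0,1]$.

Our test function is
$$f(\theta,x)=\sum_j\psi_{p_{j,\theta}}(x_j),\qquad\text{for which}\quad E(f\mid\theta)=\sum_jR(p_{j,\theta}).$$
For the first bound of the theorem it suffices to show that $\mathcal E(f)\le112s^4$.

Fix $(\omega,\theta)$. The move sends $\theta$ to some $\theta'$ and $x_j$ to $G_jx_j$, with $G_j$ coordinatewise monotone. Write $p_j=p_{j,\theta}$, and let $q_j$ be the density of $G_j^{-1}X$ for $X\sim p_{j,\theta'}$. Then
$$\pi^\omega(\theta,x)=\mu^\omega(\theta)\prod_jq_j(x_j),$$
where $\mu^\omega$ is the $\theta$-marginal of $\pi^\omega$. Invariance of $H$ gives $\psi_{p_{j,\theta'}}(G_jx_j)=\psi_{q_j}(x_j)$. The increment of $f$ is therefore
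$$\Delta=\sum_j(\psi_{q_j}-\psi_{p_j})(x_j).$$

Set $\delta_j=\|p_j-q_j\|_1$, $D=\sum_j\delta_j^2$ and $w=\min(\prod_jp_j,\prod_jq_j)$. The standard comparison of total variation and Hellinger affinity gives
$$\int w\le\prod_j\int\sqrt{p_jq_j}\le\prod_j(1-\delta_j^2/4)^{1/2}\le e^{-D/8}.\tag{S.4}$$

Under $\prod_jp_j$, the summands of $\Delta$ are independent and bounded in absolute value by $b_j=2s^2\delta_j$. After centring, their second and fourth moments are at most $b_j^2$ and $4b_j^4$. Together with (S.3), this shows that
$$|E\Delta|\le\tfrac12s^2D,\qquad E(\Delta-E\Delta)^4\le4\Big(\sum_jb_j^2\Big)^2=64s^8D^2.$$
Using $\Delta^2\le2(E\Delta)^2+2(\Delta-E\Delta)^2$, the Cauchy–Schwarz inequality and (S.4), we obtain
$$\int\Delta^2w\le\tfrac12s^4D^2e^{-D/8}+16s^4De^{-D/16}\le\Big(\frac{128}{e^2}+\frac{256}e\Big)s^4<112s^4.$$

The density of $\Phi$ is at most $\{P(\omega)\mu(\theta)+P(\omega^c)\mu^\omega(\theta)\}\,w(x)$. The factor in braces integrates to $2$ over $(\omega,\theta)$. Hence (2.1) gives $\mathcal E(f)\le112s^4$.

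For the linear bound, let $f_j=|2F_{j,\theta}(x_{j1})-1|$, where $F_{j,\theta}$ is the first marginal distribution function of $p_{j,\theta}$. Each $f_j$ has variance $1/12$. After the move, $f_j$ is given by the same expression with $q_j$ in place of $p_j$, so its increment is at most $\delta_j$ in absolute value. The same bound on $\Phi$ gives
$$\sum_j\mathcal E(f_j)\le\sup_{D\ge0}De^{-D/8}<3.$$
Thus $\tau\ge N/36$. $\square$

## S-3 Proof of Theorem 3.2(a)

### S-3.1 Lower bound

For a vector $a$ of $m$ nonnegative integers, put
$$M_a(\theta)=E_\theta\prod_i\{2F_{\theta,i}(X_i)-1\}^{a_i}.$$
These moments determine the copula, so some $M_a$ is nonconstant.

Choose disjoint sets $L_i$ of positive integers with $|L_i|=a_i$. For independent $X^{(0)},X^{(1)},\ldots\sim p_\theta$, the moment $M_a(\theta)$ is the expectation of
$$\prod_i\prod_{l\in L_i}\operatorname{sgn}\big(X_i^{(0)}-X_i^{(l)}\big).$$
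In particular, it is continuous by (A2). A coordinatewise monotone bijection multiplies this kernel by a constant sign. The symmetrized product of two copies, on disjoint arguments, is therefore a rank kernel with $R(p_\theta)=M_a(\theta)^2$.

As $\Theta$ is connected, $M_a$ takes a nondegenerate interval of values. Hence $M_a^2$ is continuous and nonconstant, and has positive variance by (A1). Theorem 3.1 gives $\tau_N^*\ge cN^2$.

### S-3.2 Preliminaries for the upper bounds

From now on, $C$ denotes constants independent of $N$ and $f$. By (A1) and (2.1), replacing $\mu$ by the uniform density changes variances and Dirichlet forms by bounded factors. We therefore take $\mu$ uniform. For $f\in L^2(\pi)$, write
$$\Pi_\theta=p_\theta^{\otimes N},\qquad\bar f(\theta)=E(f\mid\theta),\qquad v(\theta)=\operatorname{Var}(f\mid\theta),$$
so that $\operatorname{Var}(f)=\int v+\operatorname{Var}(\bar f)$.

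Each of our algorithms performs the update in (A3) on a uniformly chosen group with probability at least $1/4$. The Efron–Stein inequality for $\Pi_\theta$ and (A3) give
$$\int_\Theta v\le4\tau_0N\,\mathcal E(f).\tag{S.5}$$
It remains in each case to bound $\operatorname{Var}(\bar f)$.

Our algorithms have $P(\omega)=P(\omega^c)$. Hence $\mathcal E(f)=\frac12E_\omega\int_\Theta d(\theta,\omega)\,d\theta$, where
$$d(\theta,\omega)=\int\{f(T_\omega(\theta,x))-f(\theta,x)\}^2\min(\pi,\pi^\omega)(\theta,x)\,dx.$$
We also use the standard inequality
$$\tfrac12\|p^{\otimes N}-q^{\otimes N}\|_1\le\sqrt N\,\|\sqrt p-\sqrt q\|_2.\tag{S.6}$$

### S-3.3 Analysis of Algorithm 3.1

Let $\omega$ move $\theta\in\Theta$ to $\theta'=\theta+h\epsilon\,\mathbf e_l\in\Theta$, where $0<\epsilon<1$ and $\mathbf e_l$ is a coordinate vector. By (A2) and (S.6), $\min(\Pi_\theta,\Pi_{\theta'})$ has mass at least $1/2$. Insert $f(\theta,x)$ and $f(\theta',x)$ between $\bar f(\theta)$ and $\bar f(\theta')$, square, and integrate against this minimum. This gives
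$$\{\bar f(\theta)-\bar f(\theta')\}^2\le6\{v(\theta)+d(\theta,\omega)+v(\theta')\}.\tag{S.7}$$

For $\phi\in L^2[0,1]$, splitting an increment into $n$ equal parts gives
$$\operatorname{Var}(\phi)=\int_0^1\!\!\int_0^{1-\epsilon}\{\phi(t+\epsilon)-\phi(t)\}^2dt\,d\epsilon\le n^2\int_0^1\!\!\int_0^{1-h\epsilon}\{\phi(t+h\epsilon)-\phi(t)\}^2dt\,d\epsilon.$$
Apply this to each coordinate of $\bar f$, and use the Efron–Stein inequality and (S.7). We obtain
$$\operatorname{Var}(\bar f)\le Cn^2\Big\{\int v+\mathcal E(f)\Big\}.$$
Since $n^2\le CN$, (S.5) gives $\operatorname{Var}(f)\le CN^2\mathcal E(f)$. $\square$

## S-4 Proof of Theorem 3.2(b)

The lower bound is contained in Theorem 3.1. By (A4), the coordinate maps of $S_a$ are increasing homeomorphisms that preserve null sets in both directions. Since the copula is constant, $S_a$ carries $\Pi_0$ to $\Pi_a$.

For $\zeta\in[0,h]^r$ and $\theta\in\Theta$, let $\omega_{\zeta\theta}$ be the forward move of Algorithm 3.2 with $\epsilon=\theta-\zeta$. Let $\Xi_{\zeta\theta}=q^{\otimes N}$ be the density of $S_{\epsilon^+}^{-1}X$ for $X\sim\Pi_\theta$. We have $|\epsilon^+-\theta|_\infty\le h$. Invariance of Hellinger distance under bijections gives
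$$\|\sqrt q-\sqrt{p_\zeta}\|_2\le\|\sqrt{p_\theta}-\sqrt{p_{\epsilon^+}}\|_2+\|\sqrt{p_0}-\sqrt{p_\zeta}\|_2\le2Lh.$$
By (S.6), $\Xi_{\zeta\theta}$ is within total variation distance $1/4$ of $\Pi_\zeta$. Hence $\min(\Pi_\zeta,\Xi_{\zeta\theta},\Xi_{\zeta\theta'})$ has mass at least $1/2$ for all $\theta,\theta'\in\Theta$.

Between $\bar f(\theta)$ and $\bar f(\theta')$ insert the three values
$$f(T_{\omega_{\zeta\theta}}(\zeta,x)),\qquad f(\zeta,x),\qquad f(T_{\omega_{\zeta\theta'}}(\zeta,x)).$$
Squaring and integrating against the minimum gives
$$\{\bar f(\theta)-\bar f(\theta')\}^2\le8\{v(\theta)+d(\zeta,\omega_{\zeta\theta})+d(\zeta,\omega_{\zeta\theta'})+v(\theta')\}.$$
Average over independent uniform $\zeta,\theta,\theta'$. The pair $(\zeta,\theta-\zeta)$ has density at most $h^{-r}$, so
$$\operatorname{Var}(\bar f)\le8\int v+Ch^{-r}\mathcal E(f).$$
With (S.5), this yields $\tau\le C(N+N^{r/2})$, which is of order $N$ when $r\le2$. $\square$

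## S-5 Proof of Theorem 3.2(c)

Again, only the upper bound needs proof. Fix an integer $b\ge1$, on which constants may now depend. For large $N$, redefine $n=\lceil\sqrt N\log N\rceil$ and $h=1/n$.

### S-5.1 The algorithm

Let $Q_a=(F_{a,i}^{-1})_{i\le m}$ be the coordinatewise quantile map. By (A5), $Q_a$ and its inverse are jointly smooth in $a$ and the point of $[0,1]^m$. We extend the family to all $a\in\mathbb R^r$ as follows. Extend the marginal densities smoothly and positively to a neighbourhood of $\Theta$, and renormalize them. Then compose with a smooth map of $\mathbb R^r$ into that neighbourhood which fixes $\Theta$.

Put
$$S_{a,\eta}=Q_{a+h\eta}\circ Q_a^{-1},$$
with each coordinate map extended by the identity outside $[0,1]$.

With probability $1/2$, the algorithm performs the update in (A3) on a uniformly chosen group. Otherwise it draws $\epsilon=(a,\eta)$ uniformly from $[0,b+1]^r\times[-1,1]^r$ and proposes one of four equally likely moves. Two of them replace $\theta$ by $\theta\pm h\eta$. The other two apply $S_{a,\eta}^{\pm1}$ to every group and leave $\theta$ unchanged.

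### S-5.2 Construction of paths

We use a path comparison in the manner of Diaconis and Saloff-Coste (1993). Fix $\theta,\theta'\in\Theta$ and $u\in[0,h^{1/b}]^r$. Put $\eta=\theta'-\theta$ and $\theta_t=\theta+th\eta$. Starting from $(\theta,x)$, perform the following for $t=0,\ldots,n-1$.

1. For $l=1,\ldots,b$, apply $S_{\theta_t+lu,\eta}$ to all groups $\binom bl$ times if $l$ is odd. Apply its inverse that many times if $l$ is even.
2. Move the hyperparameter from $\theta_t$ to $\theta_{t+1}$.

The path has $2^bn$ moves. All error terms for maps below are in the $C^1$ norm on $[0,1]^m$, uniformly over the path and its parameters.

Taylor's theorem gives $S_{a,\eta}^{\pm1}=\mathrm{id}\pm hV_a+O(h^2)$, where $V_a=(\eta\cdot\nabla_aQ_a)\circ Q_a^{-1}$ is smooth. The finite difference of order $b$ satisfies
$$\sum_{l=0}^b(-1)^l\binom blV_{\theta_t+lu}=O(|u|^b)=O(h).$$
The composition $B_t$ of the maps in step 1 therefore equals $\mathrm{id}+hV_{\theta_t}+O(h^2)$. It follows that
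$$Q_{\theta_{t+1}}^{-1}\circ B_t\circ Q_{\theta_t}=\mathrm{id}+O(h^2).$$
By the chain rule, a composition of at most $n$ maps of this last form is $\mathrm{id}+O(h)$. An unfinished round adds a further $O(h)$. Every state on the path thus has the form $(\vartheta,Gx)$, where $G$ acts on each group and
$$Q_\vartheta^{-1}\circ G\circ Q_\theta=\mathrm{id}+O(h).\tag{S.8}$$

The common copula density is smooth and positive. Hence (S.8) gives, uniformly in $x_j$,
$$\frac{p_\vartheta(Gx_j)J_G(x_j)}{p_\theta(x_j)}=1+O(h).$$
This ratio has mean one under $p_\theta$, so its logarithm has mean $O(h^2)$. Since $Nh^2\le(\log N)^{-2}$, Hoeffding's inequality shows that the product of the $N$ ratios is below $1/e$ with probability at most $\exp(-c\log^2N)$.

A union bound over the path now gives, for large $N$, a set $\mathcal G$ with $\Pi_\theta(\mathcal G)\ge1/2$ such that
$$\Pi_\theta(x)\le e\,\Pi_\vartheta(Gx)\prod_jJ_G(x_j)\qquad\text{for }x\in\mathcal G,\text{ at every stage of the path.}\tag{S.9}$$

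### S-5.3 Comparison of Dirichlet forms

Write $\bar f(\theta)-\bar f(\theta')$ as the sum of the two endpoint deviations and the change of $f$ along the path. Square, and integrate against $\Pi_\theta$ over $\mathcal G$. For each move, apply (S.9) at both of its ends and change variables to $Gx$. The Cauchy–Schwarz inequality gives
$$\{\bar f(\theta)-\bar f(\theta')\}^2\le6\Big\{v(\theta)+e\,v(\theta')+e\,2^bn\sum_{\text{moves}}d(\vartheta,\omega)\Big\}.$$

Now average over independent uniform $\theta,\theta',u$. For each $t$, the pair $(\theta_t,\eta)$ has density at most $1$, being the image of $(\theta,\theta')$ under a linear map of determinant one. Given this pair, $a=\theta_t+lu$ has density at most $h^{-r/b}$ on $[0,b+1]^r$. The average of each term $d(\vartheta,\omega)$ is therefore at most $Cn^{r/b}\mathcal E(f)$. Thus
$$\operatorname{Var}(\bar f)\le C\int v+Cn^{2+r/b}\mathcal E(f).$$
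With (S.5), we obtain $\tau_N^*\le C(\sqrt N\log N)^{2+r/b}$ for large $N$. As $b$ is arbitrary, $\tau_N^*\le N^{1+o(1)}$. $\square$
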